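\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Pro}{Proposition}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\II}{\mathbb{I}}

\title{A short proof of the closed-form Bayesian adaptive bandwidths
for multiple modified gamma kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the semiparametric modified gamma kernel estimator on $[0,\infty)^d$,
Som\'e, Kokonendji, Adjabi, Mamode Khan and Beddek wrote the posterior density
of an adaptive bandwidth vector as a weighted sum of inverse gamma densities,
and deduced the Bayes estimator. We obtain both formulas from one conjugacy
identity, which treats boundary and interior coordinates alike and leaves no
integral to compute. The formulas were stated as equalities, but they rest on
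two approximations of the kernel, and we show that they are not exact. We then
prove that they are asymptotically correct for the true posterior under the
recommended priors, in every dimension and uniformly up to the boundary.
\end{abstract}

\section{Introduction}

Gamma kernels smooth nonnegative data without placing mass on the negative
half-line. Their standard and modified versions are due to Chen \cite{C00}; see
Bouezmarni and Rombouts \cite{BR10} for product kernels, and Hjort and Glad
\cite{HG95} for the use of a parametric start. Variable bandwidths can be
selected by Bayes' rule, as in Brewer \cite{B00} and Gangopadhyay and Cheung
\cite{GC02}. Closed forms are given in \cite{SK22,KS21} for standard gamma
kernels, by Som\'e \emph{et al.} \cite{S22} for modified ones, and in
\cite{SKL25} for extended-beta kernels. Why do such closed forms exist, and in
what sense do they describe the posterior?

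Let $\bX_1,\ldots,\bX_n$, $n\ge2$, be observations from a probability density
function (pdf) $f$ on $[0,\infty)^d$. We take their coordinates $X_{j\ell}$ to
be positive, as they are with probability one. Write
$g_s(u)=u^{s-1}e^{-u}/\Gamma(s)$ for the gamma pdf. The modified gamma kernel
with target $x$ and bandwidth $h>0$ is
\begin{equation}\label{kernel}
K(x,y;h)=\frac1h\,g_{\rho(x/h)}\Big(\frac yh\Big),\qquad
\rho(z)=\begin{cases}1+z^2/4,&0\le z<2,\\ z,&z\ge2.\end{cases}
\end{equation}
Fix an index $i$. Let $p_j=p_d(\bX_j;\widehat{\boldsymbol\theta}_n)>0$ be the
value of the parametric start at $\bX_j$, and put $\omega_j=p_i/p_j$. The
nonparametric case is $p_j\equiv1$. With bandwidth vector
$\bh=(h_1,\ldots,h_d)^\top$, the leave-one-out estimator of $f(\bX_i)$ is
$L(\bh)/(n-1)$, where
\begin{equation}\label{lik}
L(\bh)=\sum_{j\ne i}\omega_j\prod_{\ell=1}^dK_{j\ell}(h_\ell),\qquad
K_{j\ell}(h)=K(X_{i\ell},X_{j\ell};h).
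\end{equation}
The prior is $\pi_0(\bh)=\prod_\ell IG_{\alpha,\beta_\ell}(h_\ell)$. Here
$IG_{\alpha,\beta}(h)=\beta^\alpha h^{-\alpha-1}e^{-\beta/h}/\Gamma(\alpha)$ is
the inverse gamma pdf, whose mean is $\beta/(\alpha-1)$ for $\alpha>1$. The
posterior and the Bayes estimator under quadratic loss are
\begin{equation}\label{post}
\pi(\bh)=\frac{L(\bh)\pi_0(\bh)}{Z},\qquad Z=\int L\pi_0\,d\bh,\qquad
\widehat h_m=\int h_m\pi(\bh)\,d\bh\quad(m=1,\ldots,d).
\end{equation}

The main result of \cite{S22}, Proposition~3 in the arXiv version to which we
refer throughout, gives closed forms for $\pi$ and $\widehat h_m$. Its meaning
needs care. The proof makes two substitutions in \eqref{kernel}, both motivated
by $n\to\infty$: it replaces $(x/2h)^2$ by a constant $\lambda$ in the boundary
coordinates, and $\Gamma(x/h)$ by Stirling's approximation in the others. It
also keeps the boundary set $\{k:X_{ik}<2h_k\}$ fixed while integrating over
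$\bh$. The result therefore consists of two assertions:
\begin{itemize}
\item[(A)] after these substitutions, the posterior and its mean have the
announced closed forms;
\item[(B)] as $n\to\infty$, the substitutions have a negligible effect on the
posterior and its mean.
\end{itemize}
The calculation in \cite{S22} establishes (A) and gives no error estimate for
(B). The printed equalities, taken literally for \eqref{post}, are false, so no
proof of that reading is possible. The later analogue
\cite[Theorem~4.1]{SKL25} is indeed worded asymptotically.

Our aim is a simpler proof of (A), for all $n$, $d$, $\alpha>1/2$,
$\beta_\ell>0$ and all parametric starts. The original proof runs separate
calculations for the two regions, integrates to find the normalizing constant,
and then derives the marginals in two cases. We observe instead that both
substitutions produce a kernel of the form $c\,h^{-a}e^{-b/h}$, so that one
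identity replaces all these steps. We also supply a proof of (B), for which we
know of no earlier one.

The two substitutions and the final formulas belong to \cite{S22}, and the
tools are classical. Inverse gamma conjugacy underlies all of
\cite{SK22,KS21,S22,SKL25}. The interior form of the kernel is the saddlepoint
approximation of Daniels \cite{D54}, written with the gamma deviance as in
J{\o}rgensen \cite{J97}. Miller \cite[Section~S2]{M19} uses the same
approximate conjugacy for a gamma shape parameter. Our proof of (B) is a
localization in the manner of Laplace's method.

Section~\ref{sec:kernel} contains the conjugacy identity.
Section~\ref{sec:bayes} deduces (A) and states (B) precisely.
Section~\ref{sec:examples} checks the assumptions for random samples and shows
that the formulas are not exact. Section~\ref{sec:concl} concludes, and the
two longer proofs are in the Appendix.

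\section{Properties of the modified gamma kernel}\label{sec:kernel}

Define Stirling's remainder $\mu$ by
\begin{equation}\label{mu}
\Gamma(z)=\sqrt{2\pi/z}\,(z/e)^z\,e^{\mu(z)},\qquad z>0.
\end{equation}
The two substitutions turn the kernel \eqref{kernel} into
\begin{equation}\label{star}
K^*(h)=\frac1h\,g_{1+\lambda}\Big(\frac yh\Big)\quad\text{(boundary)},\qquad
K^*(h)=\frac{e^{\mu(x/h)}}{h}\,g_{x/h}\Big(\frac yh\Big)\quad\text{(interior)}.
\end{equation}

\begin{Pro}\label{P1}
Let $x,y>0$ and $\lambda\ge0$. Both kernels in \eqref{star} have the form
$K^*(h)=c\,h^{-a}e^{-b/h}$ with $b\ge0$, where
\[
(a,b,c)=\begin{cases}
\big(1+\lambda,\ \ y,\ \ y^\lambda/\Gamma(1+\lambda)\big)&\text{(boundary)},\\[3pt]
\big(1/2,\ \ x\log(x/y)+y-x,\ \ y^{-1}\sqrt{x/(2\pi)}\,\big)&\text{(interior)}.
\end{cases}
\]
Consequently, for all $\alpha,\beta>0$,
\begin{equation}\label{conj}
K^*(h)\,IG_{\alpha,\beta}(h)=\frac{M}{\Gamma(\alpha)}\,IG_{\alpha+a,\beta+b}(h),
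\qquad M=\frac{c\,\beta^\alpha\,\Gamma(\alpha+a)}{(\beta+b)^{\alpha+a}}.
\end{equation}
\end{Pro}

\noindent\textbf{Proof.}
The boundary triple is read from the definition of $g_{1+\lambda}$. In the
interior, \eqref{mu} with $z=x/h$ gives
$K^*(h)=y^{-1}\sqrt{z/(2\pi)}\,(ey/x)^ze^{-y/h}$. This is the stated form, and
$b=\int_x^y(v-x)\,dv/v\ge0$. Both sides of \eqref{conj} equal
$c\,\beta^\alpha h^{-\alpha-a-1}e^{-(\beta+b)/h}/\Gamma(\alpha)$.
$\blacksquare$

\section{Bayesian adaptive bandwidths for multiple modified gamma kernel
estimators}\label{sec:bayes}

Choose a boundary set $\II\subseteq\{1,\ldots,d\}$ and numbers $\lambda_k\ge0$
for $k\in\II$. Let $K^*_{j\ell}$ be the kernel \eqref{star} with $x=X_{i\ell}$
and $y=X_{j\ell}$, of boundary type with $\lambda=\lambda_\ell$ if
$\ell\in\II$, and of interior type otherwise. Define $L^*$, $Z^*$, $\pi^*$ and
$h_m^*$ by \eqref{lik} and \eqref{post}, with $K^*_{j\ell}$ in place of
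$K_{j\ell}$. The constants of \cite{S22}, with the index $i$ suppressed, are
\begin{gather*}
A_{jk}=\frac{\beta_k^\alpha\,\Gamma(\lambda_k+\alpha+1)\,X_{jk}^{\lambda_k}}
{\Gamma(\lambda_k+1)\,(X_{jk}+\beta_k)^{\lambda_k+\alpha+1}},\qquad
B_{j\ell}=\frac{\beta_\ell^\alpha\,\Gamma(\alpha+1/2)\,X_{i\ell}^{1/2}}
{\sqrt{2\pi}\,X_{j\ell}\,C_{j\ell}^{\alpha+1/2}},\\
C_{j\ell}=X_{i\ell}\log\frac{X_{i\ell}}{X_{j\ell}}+X_{j\ell}-X_{i\ell}+\beta_\ell,
\qquad
D=\sum_{j\ne i}\omega_j\prod_{k\in\II}A_{jk}\prod_{\ell\notin\II}B_{j\ell}.
\end{gather*}
Put $W_j=D^{-1}\omega_j\prod_{k\in\II}A_{jk}\prod_{\ell\notin\II}B_{j\ell}$, so
that $\sum_{j\ne i}W_j=1$. The next proposition is assertion (A). Its two
displays are the formulas of \cite[Proposition~3]{S22}.

\begin{Pro}\label{P2}
Let $\alpha>1/2$ and $\beta_1,\ldots,\beta_d>0$. For every choice of $\II$ and
$(\lambda_k)_{k\in\II}$:

(i) the posterior density is
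\[
\pi^*(\bh)=\sum_{j\ne i}W_j
\prod_{k\in\II}IG_{\lambda_k+\alpha+1,\,X_{jk}+\beta_k}(h_k)
\prod_{\ell\notin\II}IG_{\alpha+1/2,\,C_{j\ell}}(h_\ell);
\]

(ii) the Bayes estimator under quadratic loss is
\[
h_m^*=\sum_{j\ne i}W_j\,\frac{X_{jm}+\beta_m}{\lambda_m+\alpha}\quad(m\in\II),
\qquad
h_m^*=\sum_{j\ne i}W_j\,\frac{C_{jm}}{\alpha-1/2}\quad(m\notin\II).
\]
\end{Pro}

\noindent\textbf{Proof.}
Let $(a_\ell,b_{j\ell},c_{j\ell})$ be the triple of $K^*_{j\ell}$. The constant
$M$ in \eqref{conj} is then $A_{j\ell}$ for $\ell\in\II$ and $B_{j\ell}$
otherwise. Multiplying \eqref{conj} over $\ell$ and summing over $j$ with
weights $\omega_j$ gives
\[
L^*(\bh)\pi_0(\bh)=\frac{D}{\Gamma(\alpha)^d}
\sum_{j\ne i}W_j\prod_{\ell=1}^dIG_{\alpha+a_\ell,\,\beta_\ell+b_{j\ell}}(h_\ell).
\]
The last sum is a pdf, so it equals $\pi^*$, and $Z^*=D/\Gamma(\alpha)^d$. This
is (i). Since $\alpha+a_m>1$, the $m$th coordinate of this mixture has mean
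$\sum_jW_j(\beta_m+b_{jm})/(\alpha+a_m-1)$, which is (ii). $\blacksquare$

\medskip
The same proof covers the combined kernels of \cite{S22}. Indeed, the standard
gamma kernel satisfies $h^{-1}g_{1+x/h}(y/h)=(y/x)\,h^{-1}g_{x/h}(y/h)$, so
its Stirling form has the interior triple with $c$ multiplied by $y/x$.

We turn to assertion (B). Keep $d$ and $\beta_1,\ldots,\beta_d$ fixed, let
$n\to\infty$, and suppose that the following hold for some constant $\kappa>0$.
\begin{description}
\item[(a1)] The prior shape $\alpha=\alpha_n$ satisfies
$(\log n)^6\le\alpha\le n^\kappa$.
\item[(a2)] All the numbers $X_{j\ell}$ and $p_j$ lie in $[n^{-\kappa},n^\kappa]$.
\item[(a3)] Some $\bX_j$ with $j\ne i$ is within distance $(\log n)^{-6}$ of $\bX_i$.
\end{description}
For large $n$, (a1) includes both choices $\alpha=n^{2/5}$ and
$\alpha=n^{4/5}$ used in \cite{S22}. The other two assumptions are checked in
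Section~\ref{sec:examples}. We evaluate the boundary set and the constants
$\lambda_k$ at the center $\bar h_\ell=\beta_\ell/\alpha$ of the prior:
\begin{equation}\label{choice}
\II=\{k:X_{ik}<2\bar h_k\},\qquad\lambda_k=(X_{ik}/2\bar h_k)^2\in(0,1).
\end{equation}
Finally, put $\varepsilon=(\log n)^{-2}$ and
$S=\{\bh:|\bar h_\ell/h_\ell-1|\le\varepsilon\text{ for all }\ell\}$.

\begin{Pro}\label{P3}
With the choice \eqref{choice}, the following hold as $n\to\infty$, uniformly
over all $\alpha$, samples and indices $i$ satisfying (a1)--(a3):

(i) $\pi(\bh)/\pi^*(\bh)\to1$ uniformly on $S$, and the complement of $S$ has
probability $O(e^{-\alpha\varepsilon^2/9})$ under both $\pi$ and $\pi^*$. In
particular, $\int|\pi-\pi^*|\,d\bh\to0$;

(ii) $\widehat h_m/h_m^*\to1$ for $m=1,\ldots,d$.
\end{Pro}

No assumption is made on the limits of the ratios $X_{i\ell}/\bar h_\ell$. Thus
Proposition~\ref{P3} covers the boundary, the interior and the transition
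between them.

\section{Illustrative examples}\label{sec:examples}

We first consider independent and identically distributed observations. Suppose
that $\widehat{\boldsymbol\theta}_n$ lies in a set $\Theta$ with probability
tending to one and that, for some $s>0$,
\[
\mathbb E\Big[\sum_{\ell=1}^d\big(X_{1\ell}^s+X_{1\ell}^{-s}\big)
+\sup_{\boldsymbol\theta\in\Theta}
\big\{p_d(\bX_1;\boldsymbol\theta)^s+p_d(\bX_1;\boldsymbol\theta)^{-s}\big\}\Big]<\infty .
\]
In the nonparametric case this allows polynomial tails and power-type poles at
the origin. By Markov's inequality and a union bound, (a2) fails with
probability $O(n^{1-\kappa s})+o(1)$, which tends to zero for $\kappa>1/s$.

For (a3), cover $[0,T]^d$ by $N=O((\log n)^{6d})$ cells of diameter at most
$(\log n)^{-6}$. Each cell contains at most one observation that violates (a3).
By exchangeability, a given index $i$ violates it with probability at most
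$N/n+\mathbb P(\bX_1\notin[0,T]^d)$. Letting $n\to\infty$ and then
$T\to\infty$, we see that the conclusions of Proposition~\ref{P3} hold in
probability for each fixed $i$.

Our second illustration shows that the limits in Proposition~\ref{P3} cannot be
replaced by equalities.

\begin{Pro}\label{P4}
Let $\pi^*$ and $h_m^*$ be computed with $\II=\emptyset$.

(i) For every sample and all prior parameters, $\pi/\pi^*$ is not constant on
the box $\prod_\ell(0,X_{i\ell}/2)$.

(ii) Let $d=1$, $n=2$, $X_1=X_2=x$ and $\alpha>3/2$, and let $H$ have pdf
$IG_{\alpha+1/2,\beta_1}$. Then $h_1^*=\mathbb EH$ and
$x(\widehat h_1-h_1^*)\to-\mathrm{var}(H)/12<0$ as $x\to\infty$.
\end{Pro}

In both cases $\II=\emptyset$ is the set prescribed in \cite{S22}. Indeed,
$X_{i\ell}>2h_\ell$ throughout the box in (i), and
$x>2\max(\widehat h_1,h_1^*)$ for large $x$ in (ii).

\section{Concluding remarks}\label{sec:concl}

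The closed forms of \cite{S22} come from the single identity \eqref{conj}. They
are exact for the kernels \eqref{star}, and asymptotically exact for the
modified gamma kernel itself under (a1)--(a3). The proof of
Proposition~\ref{P3} shows more: each term of the mixture approximates the
corresponding term of the true posterior. It also shows that both
$\widehat h_m$ and $h_m^*$ are equivalent to $\beta_m/\alpha$. With these
priors, the data therefore affect the selected bandwidth only beyond the first
order.

\section*{Appendix: Proofs of propositions}

We use Stirling's formula in the form \cite[\S5.11(i)--(ii)]{NIST}
\begin{equation}\label{stirling}
0<\mu(z)<\frac1{12z}\quad(z>0),\qquad z\mu(z)\to\frac1{12}\quad(z\to\infty).
\end{equation}
We also use that $g_s\le1$ for $s\ge1$. This holds because $g_s$ is the
convolution of $g_1\le1$ with a probability distribution.

\medskip
\noindent\textbf{Proof of Proposition \ref{P3}.}
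All $O$ and $o$ terms depend only on $d$, $\kappa$ and the $\beta_\ell$. Take
$n$ so large that $\varepsilon\le1/2$ and $\alpha\ge3$. By \eqref{choice} and
(a2), we have $1/2\le a_\ell\le2$ and
$|\log c_{j\ell}|+|\log\omega_j|=O(\log n)$.

\emph{On $S$, the two likelihoods are nearly proportional.} For $\bh\in S$,
$j\ne i$ and a coordinate $\ell$, put
\[
z=X_{i\ell}/h_\ell,\qquad\zeta_\ell=X_{i\ell}/\bar h_\ell,\qquad u=X_{j\ell}/h_\ell .
\]
Then $|z/\zeta_\ell-1|\le\varepsilon$ and $|\log u|=O(\log n)$. Let
$s=\rho(\zeta_\ell)=1+\lambda_\ell$ if $\ell\in\II$, and $s=z$ otherwise. By
\eqref{kernel} and \eqref{star}, the ratio $K_{j\ell}/K^*_{j\ell}$ equals
$g_{\rho(z)}(u)/g_s(u)$, multiplied by $e^{-\mu(z)}$ if $\ell\notin\II$.

Either $\rho(z)=s$, or both numbers lie in $[1,3]$ and differ by at most
$2\varepsilon$. For $\ell\in\II$, this holds because $\rho$ is $1$-Lipschitz
and $\zeta_\ell<2$. For $\ell\notin\II$, it holds because $z\ge2-2\varepsilon$,
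and $\rho(z)-z=(1-z/2)^2$ when $z<2$. Hence
\[
\log\frac{g_{\rho(z)}(u)}{g_s(u)}
=\{\rho(z)-s\}\log u-\log\frac{\Gamma(\rho(z))}{\Gamma(s)}
=O(\varepsilon\log n)=o(1).
\]
For $\ell\notin\II$ we also have $\mu(z)-\mu(\zeta_\ell)=o(1)$, since
$v\mapsto\mu(e^v)$ is continuous on $[0,\infty)$ and tends to zero, and so is
uniformly continuous. Therefore, uniformly in $j$ and $\bh\in S$,
\begin{equation}\label{inside}
\prod_{\ell=1}^d\frac{K_{j\ell}(h_\ell)}{K^*_{j\ell}(h_\ell)}=R\,\{1+o(1)\},
\qquad R=\prod_{\ell\notin\II}e^{-\mu(\zeta_\ell)}\in[e^{-d/24},1].
\end{equation}
The constant $R$ depends on neither $j$ nor $\bh$.

\emph{The complement of $S$ is negligible.} Under the prior,
$\beta_\ell/h_\ell=\alpha\bar h_\ell/h_\ell$ has pdf $g_\alpha$. Chernoff's
bound gives
\[
\int_{S^c}\pi_0\,d\bh
\le d\sum_{t=\pm\varepsilon}e^{-\alpha\{t-\log(1+t)\}}
\le2d\,e^{-\alpha\varepsilon^2/4}.
\]
Put $F=(1+h_m/\bar h_m)(L+L^*)$. From $K_{j\ell}(h)\le1/h$ and
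$K^*_{j\ell}(h)\le c_{j\ell}h^{-a_\ell}$ we get
$F\le n^{O(1)}\prod_\ell(h_\ell+h_\ell^{-2})$. The prior means of $h_\ell^2$
and $h_\ell^{-4}$ are $O(1)$ and $O(\alpha^4)$, so
$\int F^2\pi_0\,d\bh\le n^{O(1)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{upper}
\int_{S^c}F\pi_0\,d\bh\le n^{O(1)}e^{-\alpha\varepsilon^2/8}.
\end{equation}

To compare this with $Z^*$, take $j$ as in (a3). For $\ell\in\II$ we have
$b_{j\ell}=X_{j\ell}\le2\bar h_\ell+(\log n)^{-6}$. For $\ell\notin\II$, the
integral in the proof of Proposition~\ref{P1} gives
$b_{j\ell}\le|X_{j\ell}-X_{i\ell}|\,|\log(X_{j\ell}/X_{i\ell})|$. In both cases
$b_{j\ell}=O((\log n)^{-5})=o(\varepsilon^2)$. Keeping only this $j$ in
$Z^*=D/\Gamma(\alpha)^d$, and using $\Gamma(\alpha+a_\ell)\ge\Gamma(\alpha)$,
we obtain
\begin{equation}\label{lower}
Z^*\ge\omega_j\prod_{\ell=1}^dc_{j\ell}\,\beta_\ell^{-a_\ell}
\Big(1+\frac{b_{j\ell}}{\beta_\ell}\Big)^{-\alpha-a_\ell}
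\ge n^{-O(1)}e^{-o(\alpha\varepsilon^2)}.
\end{equation}
Since $\alpha\varepsilon^2\ge(\log n)^2$, it follows from \eqref{upper} and
\eqref{lower} that, for large $n$,
\begin{equation}\label{outside}
\int_{S^c}(1+h_m/\bar h_m)(L+L^*)\,\pi_0\,d\bh\le e^{-\alpha\varepsilon^2/9}Z^*.
\end{equation}

\emph{Conclusion.} By \eqref{inside}, $L=RL^*\{1+o(1)\}$ uniformly on $S$.
Together with \eqref{outside}, this gives $Z=RZ^*\{1+o(1)\}$. Thus $R$ cancels
in $\pi/\pi^*=(L/L^*)(Z^*/Z)$, and likewise in the ratio of the $j$th terms of
$\pi$ and $\pi^*$. With \eqref{outside}, this proves (i). On $S$ we have
$h_m=\bar h_m\{1+O(\varepsilon)\}$, and by \eqref{outside} the set $S^c$
contributes $o(\bar h_m)$ to either posterior mean. Both means are therefore
$\bar h_m\{1+o(1)\}$, which proves (ii). $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{P4}.}
(i) On the box, $\rho(X_{i\ell}/h_\ell)=X_{i\ell}/h_\ell$ for every $\ell$.
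Hence $\pi/\pi^*=(Z^*/Z)\prod_\ell e^{-\mu(X_{i\ell}/h_\ell)}$. By
\eqref{stirling}, the product is less than one and tends to one as
$\bh\to\mathbf 0$, so it is not constant.

(ii) Here $b=0$, so $\pi^*$ is the pdf of $H$ for every $x$. Moreover,
$K/K^*=r(x/h)$ with $r(z)=\sqrt{2\pi z}\,g_{\rho(z)}(z)$. We have
$r(z)\le2\sqrt\pi$ for $z<2$, and $r(z)=e^{-\mu(z)}$ for $z\ge2$. By
\eqref{stirling}, the functions $r$ and $q(z)=z\{1-r(z)\}$ are bounded on
$(0,\infty)$ and tend to $1$ and $1/12$ at infinity. Since $\alpha>3/2$, we
have $\mathbb EH^2<\infty$, and dominated convergence yields
\[
x(\widehat h_1-h_1^*)
=-\frac{\mathbb E\{(H-\mathbb EH)\,H\,q(x/H)\}}{\mathbb E\,r(x/H)}
\longrightarrow-\frac{\mathrm{var}(H)}{12}.\qquad\blacksquare
\]

\end{document}
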